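# A Short Proof of the Convergence of Stationary Points in Sample Average Approximation with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Xu studied sample average approximation (SAA) of stochastic programs with second order dominance constraints imposed on a bounded interval. Their main theorem says that, with probability one, cluster points of Karush-Kuhn-Tucker (KKT) pairs of the sampled problems are KKT pairs of the true problem. We give a short proof. The KKT conditions are replaced by scalar inequalities whose integrands are continuous in both the decision and the multiplier. Wald's covering argument then reduces the theorem to the strong law of large numbers for real random variables. For continuously differentiable data, only local integrable bounds on the data and their gradients are needed: the support may be unbounded and the expected constraint may be nonsmooth. Under exponential moment conditions, including one on the lower tail of the benchmark, the same covering gives an exponential rate for KKT pairs in a fixed compact set. An example shows that the condition on the benchmark cannot be omitted.

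**Key words.** Stochastic dominance, sample average approximation, KKT pairs, partial linearization, exponential convergence

**AMS subject classification:** 90C15, 90C30, 90C34

## 1 Introduction

We study the stochastic program

$$
\begin{array}{ll}
\min\limits_{z\in Z_0} & h(z):=\mathbb E[H(z,\xi)]\\
\text{s.t.} & f(z,\eta):=\mathbb E[F(z,\eta,\xi)]\le 0,\quad \forall \eta\in[a,b],
\end{array}\tag{1.1}
$$

where

$$F(z,\eta,\xi):=(\eta-G(z,\xi))_+-(\eta-Y(\xi))_+ .$$

The set $Z_0\subset\mathbb R^n$ is nonempty, closed and convex, and $\xi$ is a random vector with support $\Xi\subset\mathbb R^q$. The real functions $H$ and $G$ are continuously differentiable in $z\in\mathbb R^n$, and $H$, $G$, $Y$ are Borel in $\xi$. Imposing the constraint for every real $\eta$ would say that the outcome $G(z,\xi)$ dominates the benchmark $Y(\xi)$ in the second order. The model and its restriction to an interval go back to Dentcheva and Ruszczyński [6].

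Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, write $\mathbb E_N[X]:=\frac1N\sum_{i=1}^N X(\xi^i)$. The *SAA problem* associated with the *true problem* (1.1) is

$$
\begin{array}{ll}
\min\limits_{z\in Z_0} & h_N(z):=\mathbb E_N[H(z,\xi)]\\
\text{s.t.} & f_N(z,\eta):=\mathbb E_N[F(z,\eta,\xi)]\le 0,\quad \forall \eta\in[a,b].
\end{array}\tag{1.2}
$$

Hu, Homem-de-Mello and Mehrotra [7] analysed optimal values and solutions of SAA under dominance constraints. Without convexity one can usually compute only stationary points. Liu and Xu [10] treated those of a penalized problem, and Sun and Xu [12] treated the KKT pairs of (1.2) itself, whose multipliers are measures on $[a,b]$.

The main theorem of Sun and Xu [12, Theorem 3.1] states that cluster points of these pairs are, with probability one (w.p.1), KKT pairs of (1.1). Its hypotheses include bounded support and continuous differentiability of $f(\cdot,\eta)$. The proof passes to the limit in a set-valued inclusion. It uses Terán's uniform law of large numbers for random sets [13], Hörmander's formula, and the interchange of support functions with Aumann integrals. The exponential rate in [12] further requires almost H-calmness, a uniform large deviation theorem for discontinuous random functions, and a perturbation lemma for generalized equations.

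Liu, Römisch and Xu [9] developed a stability theory of stochastic generalized equations that also applies to dominance constraints. For nonsmooth objectives with deterministic constraints, Milz [11] tests stationarity against directions and applies an epigraphical law of large numbers to Clarke derivatives. Davis and Drusvyatskiy [5] control subgradients of weakly convex losses through Moreau envelopes. Tian and Royset [14, 15] show that uniform laws for subdifferentials can fail, and they give structural conditions under which such laws hold.

Our proof takes no limit of subdifferentials. We linearize $G$ inside the positive part and keep a *finite* increment of the resulting convex function. This increment bounds the action of every subgradient, and it is continuous in the decision and the multiplier even at the kinks. A pair that violates the true KKT conditions therefore has a neighbourhood from which SAA pairs are excluded as soon as a single sample mean is negative. The scalar strong law completes the proof, and under exponential moments Markov's inequality gives the rate.

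Both ingredients are classical. Partial linearization is a standard device of convex composite optimization; see Burke [2]. The covering argument is from Wald's proof of the consistency of maximum likelihood [16]. The exponential estimate is Chernoff's [3], and large deviation bounds for SAA solutions appear in Kaniovski, King and Wets [8]. Our contribution is to put the KKT system, with its measure multiplier, into a form to which these elementary arguments apply.

Section 2 converts the optimality conditions into scalar inequalities. Section 3 proves the main theorem under an integrability assumption implied by the hypotheses of [12]. Section 4 derives the exponential estimates under additional moment conditions.

## 2 Optimality conditions

### 2.1 Notation and preliminaries

Gradients and subdifferentials are taken in $z$. We write $d(x,B)$ for the distance from a point to a set, with $d(x,\emptyset)=\infty$, and $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$. The normal cone at $z\in Z_0$ is

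$$\mathcal N_{Z_0}(z):=\{v: v^T(y-z)\le0\ \ \forall y\in Z_0\}.$$

For a locally Lipschitz function $\varphi$, the Clarke subdifferential $\partial\varphi(z)$ is nonempty, convex, compact and bounded by the local Lipschitz constant. The Clarke derivative satisfies $\varphi^o(z;u)=\max_{\zeta\in\partial\varphi(z)}\zeta^Tu$ [4, Proposition 2.1.2]. A one-sided directional derivative $\varphi'(z;u)$ never exceeds $\varphi^o(z;u)$. Hence, if $\varphi'(z;u)=g^Tu$ for all $u$, then $g\in\partial\varphi(z)$. The integral of a set-valued mapping is the set of integrals of its integrable selections.

Let $\mathcal M$ be the set of finite positive Borel measures on $[a,b]$, with the topology of weak convergence, and put $\|\mu\|:=\mu([a,b])$. This space is separable and metrizable, and $\mathcal M_R:=\{\mu:\|\mu\|\le R\}$ is compact [1, Chapter 8]. If $\gamma(x,\eta)$ is jointly continuous, with $x$ in a metric space, then

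$$(x,\mu)\mapsto\int\gamma(x,\eta)\,\mu(d\eta)\quad\text{is continuous.}\tag{2.1}$$

Indeed, along a convergent sequence $(x_k,\mu_k)$, the functions $\gamma(x_k,\cdot)$ converge uniformly and the masses $\|\mu_k\|$ are bounded. Integrals in $\eta$ are over $[a,b]$ unless indicated otherwise.

Define

$$
\kappa_r(\xi):=\max_{\|z\|\le r}\big(|H(z,\xi)|+|G(z,\xi)|+\|\nabla H(z,\xi)\|+\|\nabla G(z,\xi)\|\big),\qquad
\kappa_Y(\xi):=(b-Y(\xi))_+ .
$$

**Assumption 2.1** *The functions $\kappa_Y$ and $\kappa_r$, $r>0$, are integrable.*

This assumption is in force throughout. It implies that $h$ is continuously differentiable with $\nabla h=\mathbb E[\nabla H]$, and that $f(\cdot,\eta)$ is finite and locally Lipschitz, uniformly in $\eta$.

The proof is built on the increment of the partially linearized Lagrangian,

$$
\Delta(z,\mu,u,\xi):=\nabla H(z,\xi)^Tu+\int\Big[\big(\eta-G(z,\xi)-\nabla G(z,\xi)^Tu\big)_+-\big(\eta-G(z,\xi)\big)_+\Big]\mu(d\eta).
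$$

Let $\Phi$ be the family of the following functions of $(z,\mu)\in Z_0\times\mathcal M$ and $\xi$:

$$
\Delta(z,\mu,y-z,\xi)\ \ (y\in Z_0),\qquad -F(z,\eta,\xi)\ \ (\eta\in[a,b]),\qquad \int F(z,\eta,\xi)\,\mu(d\eta).\tag{2.2}
$$

The three types express stationarity, feasibility and complementarity. By (2.1), each member of $\Phi$ is continuous in $(z,\mu)$. For $\|z\|\le r$ we have

$$
|\Delta(z,\mu,u,\xi)|\le(1+\|\mu\|)\,\|u\|\,\kappa_r(\xi),\qquad |F(z,\eta,\xi)|\le|b|+\kappa_r(\xi)+\kappa_Y(\xi).\tag{2.3}
$$

Thus each member of $\Phi$ is bounded in absolute value, near any given pair, by a multiple of $1+\kappa_r+\kappa_Y$ for some $r$.

**Lemma 2.1** *The directional derivative $f'(z,\eta;u)$ of $f(\cdot,\eta)$ exists, and*

$$
\lim_{t\downarrow0}\frac1t\,\mathbb E[\Delta(z,\mu,tu,\xi)]=\nabla h(z)^Tu+\int f'(z,\eta;u)\,\mu(d\eta).\tag{2.4}
$$

*If $\operatorname{Prob}\{G(z,\xi)=\eta\}=0$, then $f'(z,\eta;u)=g(z,\eta)^Tu$, where*

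$$g(z,\eta):=-\mathbb E\big[\mathbf 1_{\{G(z,\xi)<\eta\}}\nabla G(z,\xi)\big].$$

**Proof.** Abbreviate $G=G(z,\xi)$ and $s=-\nabla G(z,\xi)^Tu$. As $t\downarrow0$, the quotient

$$\frac{(\eta-G+ts)_+-(\eta-G)_+}{t}$$

tends to $s$, $s_+$ or $0$ according as $G<\eta$, $G=\eta$ or $G>\eta$. The quotient $[F(z+tu,\eta,\xi)-F(z,\eta,\xi)]/t$ has the same limit, because $G(z+tu,\xi)=G-ts+o(t)$ and $(\cdot)_+$ is Lipschitz. For $t\le1$, both quotients are bounded in absolute value by $\|u\|\kappa_r(\xi)$, where $r>\|z\|+\|u\|$. Dominated convergence and Fubini's theorem give the assertions. ∎

### 2.2 True problem

Put $A(z,\mu):=\nabla h(z)+\int\partial f(z,\eta)\,\mu(d\eta)$. As in [12, (2.9)], we call $(z,\mu)\in Z_0\times\mathcal M$ a *KKT pair* of (1.1), and $z$ a *stationary point*, if

$$
0\in A(z,\mu)+\mathcal N_{Z_0}(z),\qquad f(z,\cdot)\le0\ \text{ on }[a,b],\qquad \int f(z,\eta)\,\mu(d\eta)=0.\tag{2.5}
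$$

**Proposition 2.1** *Let $(z,\mu)\in Z_0\times\mathcal M$. If $\mathbb E[\phi(z,\mu,\xi)]\ge0$ for every $\phi\in\Phi$, then $(z,\mu)$ is a KKT pair of (1.1).*

**Proof.** The last two types in (2.2) give $f(z,\cdot)\le0$ and $\int f(z,\eta)\mu(d\eta)\ge0$, so the integral vanishes. For $y\in Z_0$, apply the first type at the point $z+t(y-z)\in Z_0$, divide by $t$, and let $t\downarrow0$. By (2.4),

$$
\nabla h(z)^T(y-z)+\int f'(z,\eta;y-z)\,\mu(d\eta)\ge0\qquad\forall y\in Z_0.\tag{2.6}
$$

If every $f(\cdot,\eta)$ is differentiable, (2.6) says that

$$-\nabla h(z)-\int\nabla f(z,\eta)\,\mu(d\eta)\in\mathcal N_{Z_0}(z),$$

which gives (2.5). This completes the proof under the hypotheses of [12, Theorem 3.1].

The remaining argument serves only to remove differentiability. Let $T$ be the at most countable set of atoms of $G(z,\xi)$ in $[a,b]$, and put

$$
K:=\Big\{\nabla h(z)+\int_{[a,b]\setminus T}g(z,\eta)\,\mu(d\eta)+\sum_{\eta\in T}\mu(\{\eta\})\,\zeta_\eta\ :\ \zeta_\eta\in\partial f(z,\eta)\Big\}.
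$$

By Lemma 2.1, $K\subset A(z,\mu)$. The sets $\partial f(z,\eta)$ are convex, compact and uniformly bounded, so $K$ is convex and, by a diagonal argument, compact. Choosing each $\zeta_\eta$ to maximize $\zeta_\eta^T(y-z)$, we obtain from (2.6) that

$$\max_{v\in K}v^T(y-z)\ge0\qquad\forall y\in Z_0.$$

By homogeneity and continuity, $\max_{v\in K}v^Tu\ge0$ for every $u$ in the closed cone generated by $Z_0-z$. This cone is the polar of $\mathcal N_{Z_0}(z)$. If the closed convex set $K+\mathcal N_{Z_0}(z)$ did not contain $0$, strict separation would give a vector $u$ in that polar with $\max_{v\in K}v^Tu<0$. Hence $0\in K+\mathcal N_{Z_0}(z)$. ∎

### 2.3 SAA problem

Put $A_N(z,\mu):=\nabla h_N(z)+\int\partial f_N(z,\eta)\,\mu(d\eta)$. A *KKT pair* of (1.2) is a pair in $Z_0\times\mathcal M$ satisfying (2.5) with $A_N,f_N$ in place of $A,f$. For this problem we need the reverse implication.

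**Proposition 2.2** *For all $v\in A_N(z,\mu)$ and $u\in\mathbb R^n$,*

$$v^Tu\le\mathbb E_N[\Delta(z,\mu,u,\xi)].\tag{2.7}$$

*Every KKT pair of (1.2) satisfies $\mathbb E_N[\phi(z,\mu,\xi)]\ge0$ for all $\phi\in\Phi$.*

**Proof.** By the finite sum rule and the chain rule [4, Proposition 2.3.3 and Theorem 2.3.10], each $\zeta\in\partial f_N(z,\eta)$ has the form

$$\zeta=-\frac1N\sum_{i=1}^N\theta_i\nabla G(z,\xi^i),$$

where $\theta_i$ is a subgradient of $(\cdot)_+$ at $\eta-G(z,\xi^i)$. The subgradient inequality gives

$$
\zeta^Tu\le\mathbb E_N\Big[\big(\eta-G(z,\xi)-\nabla G(z,\xi)^Tu\big)_+-\big(\eta-G(z,\xi)\big)_+\Big].
$$

Integrate this along the selection that defines $v$, and add $\nabla h_N(z)^Tu$, to obtain (2.7).

At a KKT pair, some $v\in A_N(z,\mu)$ satisfies $v^T(y-z)\ge0$ for all $y\in Z_0$. So (2.7) gives the inequalities of the first type in (2.2). The other two types follow from feasibility and complementarity. ∎

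## 3 Almost sure convergence

It remains to compare a system of inequalities between expectations with its sampled version. The next lemma is the local step of Wald's argument [16].

**Lemma 3.1** *Let $W$ be a separable metric space. Let $\Psi$ be a family of functions $\psi:W\times\Xi\to\mathbb R$, continuous in $w$ and Borel in $\xi$. Suppose that, for each $\psi\in\Psi$ and $w\in W$, there is an integrable $k$ with $|\psi(\cdot,\xi)|\le k(\xi)$ on a fixed neighbourhood of $w$. Put*

$$
S:=\{w:\mathbb E[\psi(w,\xi)]\ge0\ \ \forall\psi\in\Psi\},\qquad S_N:=\{w:\mathbb E_N[\psi(w,\xi)]\ge0\ \ \forall\psi\in\Psi\}.
$$

*Then every $w\notin S$ has an open neighbourhood $V$ and a Borel function $X$, dominated by one of the bounds $k$, such that $\mathbb E[X]<0$ and, for every $N$ and every sample,*

$$S_N\cap V\ne\emptyset\ \Longrightarrow\ \mathbb E_N[X]\ge0.\tag{3.1}$$

**Proof.** Choose $\psi$ with $\mathbb E[\psi(w,\xi)]<0$. Let $X_\delta(\xi)$ be the supremum of $\psi(\cdot,\xi)$ over the open ball of radius $\delta$ about $w$. It is Borel, since a countable dense subset of the ball gives the same supremum. For small $\delta$ we have $|X_\delta|\le k$, and $X_\delta\to\psi(w,\cdot)$ pointwise as $\delta\downarrow0$. By dominated convergence, $\mathbb E[X_\delta]<0$ for some such $\delta$. Let $V$ be this ball and $X:=X_\delta$. If $w'\in S_N\cap V$, then $0\le\mathbb E_N[\psi(w',\xi)]\le\mathbb E_N[X]$. ∎

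**Theorem 3.1** *Under Assumption 2.1, the following holds w.p.1. For every sequence $\{(z_N,\mu_N)\}$ of KKT pairs of (1.2), every cluster point in $Z_0\times\mathcal M$ is a KKT pair of (1.1).*

**Proof.** Apply Lemma 3.1 with $W=Z_0\times\mathcal M$ and $\Psi=\Phi$. Its hypotheses follow from (2.1) and (2.3). Since $W$ is a separable metric space, countably many of the resulting neighbourhoods $V_j$ cover $W\setminus S$. Let $X_j$ be the corresponding functions.

By the strong law of large numbers, w.p.1 we have $\mathbb E_N[X_j]\to\mathbb E[X_j]<0$ for every $j$. On this event, (3.1) shows that each $V_j$ meets only finitely many of the sets $S_N$. By Proposition 2.2, $(z_N,\mu_N)\in S_N$, so no cluster point lies in any $V_j$. Every cluster point therefore belongs to $S$, and it is a KKT pair by Proposition 2.1. ∎

Theorem 3.1 contains [12, Theorem 3.1]. In that theorem $G$ and $H$ are continuously differentiable on $\mathbb R^{n+q}$ and $\Xi$ is bounded, so every $\kappa_r$ is bounded on $\Xi$. Finiteness of $f$ then makes $\kappa_Y$ integrable, and Assumption 2.1 holds. The further hypotheses of [12] are not needed here: the bound on the Hessian of $H$, differentiability of $f$, constraint qualifications, and a compact set containing the pairs. The last of these serves only to ensure that cluster points exist. A cluster point for the total variation norm is also a weak cluster point, so the result holds with either topology on the multipliers.

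## 4 Exponential rate of convergence

For a rate, we use a finite cover in place of the countable one. Call $k\ge0$ *light-tailed* if $\mathbb E[e^{tk(\xi)}]<\infty$ for some $t>0$. Bounded functions are light-tailed, and so are positive multiples and finite sums of light-tailed functions. The probability of a set not known to be measurable is understood as outer probability.

**Lemma 4.1** *Suppose that the bounds $k$ in Lemma 3.1 are light-tailed. For every compact $C\subset W\setminus S$ there are $c,\beta>0$ such that*

$$\operatorname{Prob}\{S_N\cap C\neq\emptyset\}\le ce^{-\beta N}\qquad\forall N\ge1.$$

**Proof.** Cover $C$ by neighbourhoods $V_1,\dots,V_m$ from Lemma 3.1, with corresponding functions $X_1,\dots,X_m$. The function $t\mapsto\mathbb E[e^{tX_j}]$ is finite near $0$. At $0$ it equals $1$ and has derivative $\mathbb E[X_j]<0$. Hence $\rho_j:=\mathbb E[e^{t_jX_j}]<1$ for some $t_j>0$. By (3.1), Markov's inequality and independence,

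$$
\operatorname{Prob}\{S_N\cap C\ne\emptyset\}\le\sum_{j=1}^m\operatorname{Prob}\{\mathbb E_N[X_j]\ge0\}\le\sum_{j=1}^m\rho_j^N.\qquad ∎
$$

We first recover the uniform estimate for the subdifferential of the Lagrangian.

**Theorem 4.1** *Let Assumption 2.1 hold, and let every $\kappa_r$ be light-tailed. Let $\mathcal Z\subset Z_0$ be compact, and suppose that $\operatorname{Prob}\{G(z,\xi)=\eta\}=0$ for all $(z,\eta)\in\mathcal Z\times[a,b]$. For all $R,\alpha>0$ there are $c,\beta>0$ such that*

$$
\operatorname{Prob}\Big\{\sup_{(z,\mu)\in\mathcal Z\times\mathcal M_R}\mathbb D\big(A_N(z,\mu),A(z,\mu)\big)\ge\alpha\Big\}\le ce^{-\beta N}\qquad\forall N\ge1.
$$

**Proof.** By dominated convergence and the absence of atoms, the function $g$ of Lemma 2.1 is continuous on $\mathcal Z\times[a,b]$. Thus

$$\bar v(z,\mu):=\nabla h(z)+\int g(z,\eta)\,\mu(d\eta)$$

is continuous on $\mathcal Z\times\mathcal M_R$ and belongs to $A(z,\mu)$. On the compact space $W:=\mathcal Z\times\mathcal M_R\times\{u:\|u\|=1\}$, let $\Psi$ consist of the functions

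$$
\psi_t(z,\mu,u,\xi):=\frac1t\,\Delta(z,\mu,tu,\xi)-\bar v(z,\mu)^Tu-\frac\alpha2,\qquad t>0.
$$

They are continuous on $W$ and have light-tailed bounds by (2.3). By Lemma 2.1, $\mathbb E[\psi_t]\to-\alpha/2$ at every point of $W$ as $t\downarrow0$. Hence $S=\emptyset$.

On the event in the theorem, there are $(z,\mu)\in\mathcal Z\times\mathcal M_R$ and $v\in A_N(z,\mu)$ with $\|v-\bar v(z,\mu)\|>\alpha/2$. Let $u$ be the unit vector in the direction of $v-\bar v(z,\mu)$. Applying (2.7) to $tu$ gives

$$\mathbb E_N[\psi_t(z,\mu,u,\xi)]\ge (v-\bar v(z,\mu))^Tu-\frac\alpha2>0\qquad\forall t>0.$$

So $S_N\ne\emptyset$, and Lemma 4.1 with $C=W$ gives the bound. ∎

This contains [12, Theorem 4.1]. There the support is bounded, so every $\kappa_r$ is bounded, and the multipliers range over a compact set, which lies in some $\mathcal M_R$. Moreover, $\xi$ is continuously distributed (that is, it has a density), and $\nabla_\xi G(z,\xi)\neq0$ wherever $G(z,\xi)=\eta$. Each such level set is locally contained in a smooth hypersurface and so has probability zero.

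The rate for stationary points needs neither Theorem 4.1 nor the absence of atoms. Let $Z^*$ denote the set of stationary points of (1.1).

**Theorem 4.2** *Let $\kappa_Y$ and every $\kappa_r$ be light-tailed, and let $\mathcal Z\subset Z_0$ be compact. For all $R,\alpha>0$ there are $c,\beta>0$ such that, for all $N\ge 1$,*

$$
\operatorname{Prob}\big\{\text{(1.2) has a KKT pair }(z,\mu)\in\mathcal Z\times\mathcal M_R\text{ with }d(z,Z^*)\ge\alpha\big\}\le ce^{-\beta N}.
$$

**Proof.** Take $W=Z_0\times\mathcal M$ and $\Psi=\Phi$, whose bounds are light-tailed by (2.3). The set

$$C:=\{(z,\mu)\in\mathcal Z\times\mathcal M_R:d(z,Z^*)\ge\alpha\}$$

is compact, and it is disjoint from $S$ by Proposition 2.1. By Proposition 2.2, the event in the theorem implies $S_N\cap C\ne\emptyset$. Apply Lemma 4.1. ∎

Suppose, as in [12, Theorem 4.2], that the chosen pairs $(z_N,\mu_N)$ lie w.p.1 in a fixed compact set for all $N\ge N_0$. After enlarging $c$ to cover $N<N_0$, Theorem 4.2 gives

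$$\operatorname{Prob}\{d(z_N,Z^*)\ge\alpha\}\le ce^{-\beta N}.$$

This is the conclusion of that theorem, with stationarity understood in the sense of (2.5), as in its proof.

One hypothesis differs: we assume that $\kappa_Y$ is light-tailed, and [12, Theorem 4.2] lists no such condition. It is automatic when $Y$ is continuous and $\Xi$ is compact. Some condition of this kind is necessary, as the following example shows.

**Example 4.1** Let $\xi$ be uniform on $[0,1]$, $Z_0=[0,2]$ and $[a,b]=[4,5]$. Take

$$H(z,\xi)=z,\qquad G(z,\xi)=z+\xi,\qquad Y(\xi)=3+\xi-\xi^{-1/2}\quad(\xi>0),$$

with $Y(0)=0$. For $z$ near $Z_0$, both $G$ and $Y$ are below $4$. Hence

$$f(z,\eta)=1-z,\qquad f_N(z,\eta)=3-m_N-z,\qquad m_N:=\mathbb E_N[\xi^{-1/2}]\ge1.$$

The true problem is a linear program that satisfies Slater's condition, and $Z^*=\{1\}$. The SAA problem has the stationary point $z_N=(3-m_N)_+$, with a multiplier of mass at most one. If $0<\xi^1\le(3N)^{-2}$, then $m_N\ge3$ and $z_N=0$. Therefore

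$$\operatorname{Prob}\{d(z_N,Z^*)\ge1\}\ge\frac1{9N^2},$$

and no exponential bound holds.

## 5 Concluding remarks

The almost sure theorem of Sun and Xu follows from three elementary facts. The subgradient inequality turns the sampled KKT conditions into inequalities with continuous integrands. Differentiation turns the corresponding true inequalities back into KKT conditions. Wald's covering connects the two systems through the scalar strong law. Under light tails, a finite subcover gives the exponential estimates on compact sets.

We have not addressed the existence of KKT pairs or the boundedness of their multipliers. These depend on constraint qualifications and are discussed in [12]. As in [12], the constants in Section 4 are not explicit.
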